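# The Memory of Tolerant Shields for Derivative Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano, Henzinger, and Kueffner showed that a shield for a safety property over $k$-th discrete derivatives must, in the worst case, store $k$ past states. We ask what remains of this requirement for bounds on the magnitudes of derivatives, once the shield may exceed each bound by a factor $1+\varepsilon$. We consider finite games that start at rest and whose positions are integer points within distance $N$ of the start. Without tolerance, $k$ states remain necessary. For every fixed $\varepsilon>0$, we determine the worst-case number of past states up to a factor $1+o(1)$ as $k,N\to\infty$. If $\ln N=o(k)$, this number is
$$(1+o(1))\,\bigl(12\,k^2\ln N/\pi^2\bigr)^{1/3},$$
whatever the value of $\varepsilon$. The shield that attains the bound permits every play that the exact maximally permissive shield permits. The matching lower bound holds for a single derivative bound in one dimension, with no permissiveness requirement.

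## 1 Introduction

No passenger can tell a jerk limit from the same limit plus one percent. Limits on speed, acceleration, and higher derivatives come with margins, and it is natural to ask what a runtime enforcer can gain from them.

A shield restricts the actions of a controller so that a safety property holds against every environment [1,2]. Cano, Henzinger, and Kueffner [6] introduced shields for *differential safety properties*, which are predicates over the discrete derivatives of the state. For properties of order $k$, they synthesise a maximally permissive shield that stores $k$ past states, and they prove that $k-1$ states do not suffice. This number also appears in the exponent of their synthesis cost. Their hard property is a purpose-built predicate over windows of states. Their experiments use properties of a much more special form, $\|\partial^j\|_2\le r_j$.

In this paper, we determine how much history such bounds require when they are enforced with a tolerance. Two effects govern the answer. First, if the bound on $\partial^k$ is very tight, then a system confined to a bounded grid cannot leave its resting position, and there is nothing to remember. Second, if the bound is loose enough to allow motion, then a much shorter filter computes $\partial^k$ to within the tolerance. The worst case lies at the boundary between these regimes.

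All results concern games that start at rest on an integer grid of radius $N$. Our contributions are as follows.

1. We show that exact enforcement of a single magnitude bound can require $k$ past states, already in the plane and for $N=2$.
2. For fixed $\varepsilon>0$ and $k,N\to\infty$, we construct tolerant shields that store $(1+o(1))\mu(k,N)$ past states and subsume the exact shield. The function $\mu$ is explicit and is at most $(12k^2\ln N/\pi^2)^{1/3}$.
3. In the same limit, we prove that $(1-o(1))\mu(k,N)$ past states are necessary, however large the fixed tolerance is.

## 2 Preliminaries

*Games.* A game consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an initial state $s_{\rm init}$, and a non-empty set of successors $\mathsf T(s,a)\subseteq\mathcal S$ for every state $s$ and action $a$. In each turn, the controller selects an action and the environment selects a successor. This produces a play $s_1s_2\cdots$ with $s_1=s_{\rm init}$.

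Every state has a position $\mathrm{pos}(s)\in\mathbb Z^d$, and $\mathrm{pos}(s_{\rm init})=0$. The game has *radius* $N\in\mathbb N$ if $\|\mathrm{pos}(s)\|\le N$ for all $s$, in the Euclidean norm. Different states may share a position. In the terms of [6], a state has one more coordinate, on which no derivative bound is imposed.

*Strategies and shields.* A strategy maps every history to a set of permitted actions. It is *winning* for a property if it permits an action after every history consistent with it, and every consistent play satisfies the property. It *subsumes* another strategy if every play consistent with the latter is consistent with it. It is *$m$-history dependent* if it reads only the last $m$ states. As in [6], we identify shields with winning strategies.

*Filters.* Sequences are indexed by $\mathbb Z$, and $\|x\|_\infty=\sup_t\|x_t\|$. A filter is a real sequence $h$ with $\|h\|_1=\sum_t|h_t|<\infty$. It acts by $(h*x)_t=\sum_ih_ix_{t-i}$, so $\|h*x\|_\infty\le\|h\|_1\|x\|_\infty$. We write $h(z)=\sum_th_tz^t$.

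## 3 Derivative Bounds with Tolerance

### 3.1 Magnitude Properties

Throughout, plays *start at rest*: we set $s_t=s_{\rm init}$ for $t\le0$ and define
$$\partial^j_t=\sum_{i=0}^j(-1)^i\binom ji\,\mathrm{pos}(s_{t-i}).$$
This matches the experiments of [6], where synthesis starts from the all-zero history. The general semantics of [6] instead leaves the first $k$ steps unconstrained. Our hard games carry over to that semantics by prepending $k$ states at position $0$. Our upper bound uses the start at rest.

**Definition 1 (Magnitude property).** A magnitude property $\varphi$ of order $k$ consists of a set $\mathcal S_0\subseteq\mathcal S$ and bounds $r_1,\dots,r_k\in[0,\infty]$. A play satisfies $\varphi$ if $s_t\in\mathcal S_0$ and $\|\partial^j_t\|\le r_j$ for all $t\ge1$ and $1\le j\le k$. The relaxation $\varphi^\varepsilon$ has the same set $\mathcal S_0$ and the bounds $(1+\varepsilon)r_j$.

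*Example 1.* In the planar car game of [6], the set $\mathcal S_0$ excludes the wall and the obstacles, while $r_1,r_2,r_3$ limit speed, acceleration, and jerk. A shield for $\varphi^{0.01}$ may exceed these three limits by one percent. It may never collide.

### 3.2 Worst-Case Memory

**Definition 2.** For $\varepsilon\ge0$, let $\mathrm{mem}_\varepsilon(k,N)$ be the least $m$ with the following property. Whenever a magnitude property $\varphi$ of order $k$ has a winning strategy in a game of radius $N$, of any dimension, $\varphi^\varepsilon$ has an $m$-history dependent winning strategy.

Restricting to magnitude properties does not by itself save memory.

**Proposition 1.** *For all $k,N\ge2$, we have $\mathrm{mem}_0(k,N)=k$.*

To state the result for $\varepsilon>0$, let
$$\Psi(\beta)=\frac2\pi\int_0^\beta\theta\tan\theta\,d\theta ,$$
an increasing bijection from $[0,\pi/2)$ to $[0,\infty)$. Define $\alpha=\alpha(k,N)$ and $\mu$ by
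$$k\,\Psi(\alpha)=\ln N,\qquad \mu(k,N)=\frac{2\alpha}{\pi}\,k .$$

**Theorem 1.** *For every fixed $\varepsilon>0$, we have $\mathrm{mem}_\varepsilon(k,N)/\mu(k,N)\to1$ as $\min\{k,N\}\to\infty$.*

The theorem follows from Theorems 2 and 3 below. Since $\Psi(\beta)\sim2\beta^3/(3\pi)$ as $\beta\to0$, it has the following consequences.

**Corollary 1.** *Fix $\varepsilon>0$ and let $k\to\infty$.*

1. *For every sufficiently large fixed $N$, we have $\mathrm{mem}_\varepsilon(k,N)=\Theta(k^{2/3})$.*
2. *If $N\to\infty$ and $\ln N=o(k)$, then $\mathrm{mem}_\varepsilon(k,N)\sim(12k^2\ln N/\pi^2)^{1/3}$.*
3. *If $(\ln N)/k\to\infty$, then $\mathrm{mem}_\varepsilon(k,N)\sim k$.*

### 3.3 Derivatives as Filters

We represent a play by the sequence $x_t=(-1)^t\mathrm{pos}(s_t)$. Then
$$\|\partial^k_t\|=2^k\|(b*x)_t\|,\qquad\text{where}\quad b(z)=\Bigl(\frac{1+z}2\Bigr)^k .$$
For an angle $\beta\in(0,\pi/2)$, we always write
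$$\gamma=\cos\beta,\qquad\delta=\gamma^k .$$
Intuitively, since $|b(e^{2i\theta})|=\cos^k\theta$ for $|\theta|\le\pi/2$, the bound $\|b*x\|_\infty\le N\delta$ restricts only the frequencies $|\theta|<\beta$. The others are already restricted by the radius. Motion ceases to be possible near $\beta=\alpha$. Thus $\mu$ is $k$ times the largest fraction of the spectrum that can be restricted without immobilising the system.

For the rest of the paper, we fix $\varepsilon>0$ and $\eta\in(0,1/4]$. *Large* means larger than a constant that depends only on $\eta$ and $\varepsilon$. We call $\beta$ *admissible* if $\frac12k^{-1/3}\le\beta\le(1-\frac\eta2)\frac\pi2$.

## 4 Shield Synthesis with Short Windows

We replace each derivative bound by a test on a short window and solve the resulting safety game. For tight bounds, the test is that the system does not move.

**Lemma 1 (Immobility).** *Let $N$ be large, $k\ge1$, and $\beta=(1+\eta)\alpha<\pi/2$. Let $x\ne0$ be an integer sequence with $\|x\|_\infty\le N$ that vanishes for $t<0$. Then $\|b*x\|_\infty>N\delta$.*

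For the remaining bounds, we approximate $b$ by a short filter $h$. The error need not be small on every sequence. It may contain a term proportional to $b*x$ itself, because the tolerance absorbs such a term.

**Lemma 2 (Short filter).** *Let $\varepsilon'=\varepsilon/(4+\varepsilon)$, let $k$ be large, and let $\beta$ be admissible. There are filters $h,g,\tilde g$ with*
$$b-h=g*b+\tilde g,\qquad\|g\|_1\le\varepsilon',\qquad\|\tilde g\|_1\le\varepsilon'\delta,$$
*such that $h$ is supported on at most $(1+2\eta)\,2\beta k/\pi$ consecutive indices.*

**Theorem 2.** *Let $k$ and $N$ be large, and let $m=\lfloor(1+4\eta)\mu(k,N)\rfloor$. Suppose that a magnitude property $\varphi$ of order $k$ has a winning strategy in a game of radius $N$. Then some $m$-history dependent strategy is winning for $\varphi^\varepsilon$ and subsumes every winning strategy for $\varphi$.*

The strategy is obtained from the fixpoint construction of [6], applied to histories of length $m$ instead of $k$.

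## 5 Hardness

*Corridor games.* We follow the pattern of the lower bound in [6]. The environment selects a sign and performs a manoeuvre with that sign. The play then crosses a corridor, after which the controller selects the sign of a second manoeuvre. In [6], the property compares the two choices directly. Here, a single magnitude bound must detect a wrong answer by a wide margin, and it must hold throughout the play if the answer is right.

We first construct real-valued manoeuvres. Intuitively, each manoeuvre alone causes a large derivative in the windows centred on the corridor, and for opposite signs the two contributions cancel. Given $m$ and a sequence $y$ supported on $t\ge0$, we write
$$y^-_t=y_{-t},\qquad y^+_t=y_{t-m}.$$
Both sequences vanish for $0<t<m$.

**Lemma 3 (Cancelling manoeuvres).** *Let $k$ be large, let $\beta$ be admissible, and let $2\le m\le(1-\eta)2\beta k/\pi$ with $m\equiv k\pmod 2$. There is a real sequence $y$, supported on $t\ge0$, with $\|y\|_\infty\le1$ and $y_t\to0$, such that*
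$$\|b*(y^+-y^-)\|_\infty\le2\delta,\qquad\|b*(y^++y^-)\|_\infty\ge k^2\delta .$$

Rounding each entry to the nearest integer could destroy the cancellation. Instead, we move the rounding error to the unrestricted frequencies. The rounded manoeuvre must also return to rest, because its mirror image has to start at rest.

**Lemma 4 (Rounding).** *Let $k$ and $N$ be large and $\beta=(1-\eta)\alpha$. For every real sequence $a$ with finite support in $t\ge0$, there is an integer sequence $u$ with finite support in $t\ge0$ such that*
$$\|u-a\|_\infty\le N/2,\qquad\|b*(u-a)\|_\infty\le kN\delta .$$

**Theorem 3.** *Let $k$ and $N$ be large. There are an integer $m\ge(1-2\eta)\mu(k,N)$ and a property $\varphi$, consisting of a single bound $|\partial^k|\le r$, such that the following hold.*

1. *In some one-dimensional game of radius $N$, the property $\varphi$ has a winning strategy, but $\varphi^\varepsilon$ has no $(m-1)$-history dependent winning strategy.*
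2. *In the game with $\mathcal S=\mathcal A=\{-N,\dots,N\}$, $\mathrm{pos}(s)=s$, and $\mathsf T(s,a)=\{a\}$, no $(m-1)$-history dependent winning strategy for $\varphi^\varepsilon$ subsumes all winning strategies for $\varphi$.*

The first game is finite, but it may have very many states. The second has only $2N+1$.

## 6 Related Work

*Shields and memory in games.* Shields were introduced in [2] and applied to reinforcement learning in [1]. Closest to our work is [6], from which we take the setting, the synthesis over histories, and the corridor pattern. Its tight bound of $k$ concerns exact enforcement of arbitrary differential safety properties. The memory of general safety objectives is characterised in [7], and trade-offs between memory and quality are known for parity games with costs [15]. Both works count the states of a memory structure, whereas we follow [6] and count past states of the play.

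*Integer sequences with little energy on an arc.* Borwein and Erdélyi [4] showed that a non-zero polynomial with coefficients in $\{-1,0,1\}$ reaches modulus $e^{-c/a}$ on every arc of length $a$ of the unit circle; see also [5]. Balancing this bound against Gaussian decay gives the exponent $1/3$ in trace reconstruction [8,12]. The same balance lies behind our exponent, and Lemma 1 adapts the subharmonicity method of [4] while tracking the leading constant. Borichev, Sodin, and Weiss [3] study the related rigidity of finitely valued stationary processes. They use outer functions of truncated weights, as we do in Lemma 4.

*Polynomial approximation.* Newman and Rivlin [13] approximate $c^k$ on $[-1,1]$ to uniform error $\delta$ with degree about $\sqrt{2k\ln(1/\delta)}$. This amounts to truncating $b$, and for small $\beta$ it gives a window of length about $\beta k$. Lemma 2 also allows a relative error and thereby gains the factor $2/\pi$. Its proof multiplies Dolph–Chebyshev windows [10] to discretise a logarithmic potential, in the spirit of [14].

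*Noise shaping.* Greedy rounding with a feedback filter is the standard mechanism of sigma-delta quantisation [9,11], and it is the first step of Lemma 4. Its output need not return to zero after the input does. We obtain finite support by an additional telescoping argument.

## 7 Conclusion

For games that start at rest on a bounded grid, we determined the asymptotic history length needed to enforce derivative bounds with a fixed tolerance. It is sublinear in the order whenever the radius is subexponential, and its leading term does not depend on the tolerance.

Three questions remain. First, our estimates are asymptotic, and we claim no saving for the small orders evaluated in [6]. It would be useful to know the first order at which tolerance helps. Second, the leading constant for a fixed radius is open. Third, we do not know whether the first part of Theorem 3 holds for games with polynomially many states.

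## References

1. Alshiekh, M., Bloem, R., Ehlers, R., Könighofer, B., Niekum, S., Topcu, U.: Safe reinforcement learning via shielding. AAAI (2018)
2. Bloem, R., Könighofer, B., Könighofer, R., Wang, C.: Shield synthesis: runtime enforcement for reactive systems. TACAS (2015)
3. Borichev, A., Sodin, M., Weiss, B.: Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407
4. Borwein, P., Erdélyi, T.: Littlewood-type problems on subarcs of the unit circle. Indiana Univ. Math. J. 46 (1997)
5. Borwein, P., Erdélyi, T., Kós, G.: Littlewood-type problems on $[0,1]$. Proc. London Math. Soc. 79 (1999)
6. Cano, F., Henzinger, T.A., Kueffner, K.: Shielding for higher-order safety. arXiv:2608.03662
7. Colcombet, T., Fijalkow, N., Horn, F.: Playing safe, ten years later. arXiv:2212.12024
8. De, A., O'Donnell, R., Servedio, R.: Optimal mean-based algorithms for trace reconstruction. STOC (2017)
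9. Deift, P., Güntürk, C.S., Krahmer, F.: An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. arXiv:1001.5079
10. Dolph, C.L.: A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. Proc. IRE 34 (1946)
11. Güntürk, C.S.: One-bit sigma-delta quantization with exponential accuracy. Comm. Pure Appl. Math. 56 (2003)
12. Nazarov, F., Peres, Y.: Trace reconstruction with $\exp(O(n^{1/3}))$ samples. arXiv:1612.03599
13. Newman, D.J., Rivlin, T.J.: Approximation of monomials by lower degree polynomials. Aequationes Math. 14 (1976)
14. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer (1997)
15. Weinert, A., Zimmermann, M.: Easy to win, hard to master: optimal strategies in parity games with costs. arXiv:1604.05543

## A Proofs

*Notation.* Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\eta$. On the unit circle we write $z=e^{2i\theta}$, so that $b(z)=e^{ik\theta}\cos^k\theta$. We put $\langle f\rangle=\frac1\pi\int_{-\pi/2}^{\pi/2}f\,d\theta$. Let $f$ be $\pi$-periodic and absolutely continuous in $\theta$. By Parseval's identity and the Cauchy–Schwarz inequality, its sequence of Fourier coefficients satisfies
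$$\|f\|_1\le\langle|f|^2\rangle^{1/2}+\langle|f'|^2\rangle^{1/2}.\tag{1}$$

*The function $\Psi$.* Since $\tan\theta/\theta$ is increasing, $\Psi(\beta)/\beta^3$ increases from its limit $2/(3\pi)$ at zero. Hence
$$k\Psi((1-\eta)\alpha)\le(1-\eta)^3\ln N,\qquad k\Psi((1+\eta)\alpha)\ge(1+\eta)^3\ln N,\tag{2}$$
where the second inequality assumes $(1+\eta)\alpha<\pi/2$.

Let $N\ge2$. Since $k\Psi(k^{-1/3})\le\Psi(1)<\ln2$, we have $\alpha\ge k^{-1/3}$, and so $\mu\to\infty$ as $k\to\infty$. Moreover, $\mu=\frac2\pi\ln N\cdot\alpha/\Psi(\alpha)$ increases with $k$, because $\alpha$ decreases.

For admissible $\beta$, we have $1/\gamma=O(1)$, $\tan\beta=O(\beta)$, $\Psi(\beta)=\Theta(\beta^3)$, and $k\beta^2\ge k^{1/3}/4$.

*The weight.* For $|c|\le1$, let $\omega(c)=\max\{\delta,|c|^k\}$. Note that $|c|^{k-1}\le\omega(c)/\gamma$. Integration by parts gives
$$\Bigl\langle\ln\frac{\omega(\cos\theta)}\delta\Bigr\rangle=\frac{2k}\pi\int_0^\beta\ln\frac{\cos\theta}{\gamma}\,d\theta=k\Psi(\beta).\tag{3}$$

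Let $G(v)=\operatorname{arcosh}\max\{1,|v|\}$. Then $G(1/\gamma)\le\tan\beta$. For $u\ge1$, we have $\int_0^{\pi/2}G(u\cos\psi)\,d\psi=\frac\pi2\ln u$. Indeed, both sides vanish at $u=1$, and the derivative of the left side is
$$\int_0^{\arccos(1/u)}\frac{\cos\psi\,d\psi}{\sqrt{u^2-1-u^2\sin^2\psi}}=\frac\pi{2u}.$$

For $|c|\le1$, define $\Gamma_c(\psi)=G(c\cos\psi/\gamma)$ for $0\le\psi\le\beta$, and $\Gamma_c(\psi)=0$ for $\psi>\beta$. This function is non-increasing. Since $G(c\cos\psi/\gamma)=0$ on $[\beta,\pi/2]$, the preceding identity yields
$$\frac{2k}\pi\int_0^\beta\Gamma_c=\ln\frac{\omega(c)}\delta.\tag{4}$$
For positive integers $n,J$ and $\tau=\pi n/(2k)$, monotonicity gives
$$\frac{2k}\pi\int_0^{J\tau}\Gamma_c\;\le\;n\sum_{j=0}^{J-1}\Gamma_c(j\tau)\;\le\;nG(1/\gamma)+\frac{2k}\pi\int_0^{(J-1)\tau}\Gamma_c.\tag{5}$$

*Corridor games.* Let $m\ge2$. Let $x^{\sigma,\sigma'}$, for $\sigma,\sigma'\in\{\pm1\}$, be finitely supported $\mathbb Z^d$-valued sequences with entries of norm at most $N$. Assume that their entries depend only on $\sigma$ for $t\le0$, on neither sign for $0<t<m$, and only on $\sigma'$ for $t\ge m$.

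We build a game as follows. From $s_{\rm init}$, the environment enters one of two chains of states, indexed by $\sigma$. Both lead into a common chain of $m-1$ states. At its last state, the action $\sigma'$ selects one of two further chains, which end in an absorbing state at position $0$. Actions have no effect elsewhere. We assign positions so that the four plays have the position sequences $(-1)^tx^{\sigma,\sigma'}_t$, up to a time shift.

Suppose that a bound is violated whenever $\sigma'=\sigma$. Then no $(m-1)$-history dependent strategy is winning for that bound. Indeed, such a strategy would permit the same non-empty set of actions at the end of the common chain for both values of $\sigma$. It would therefore allow a play with $\sigma'=\sigma$.

### A.1 Proofs of Section 3

**Proof of Proposition 1.** A magnitude property of order $k$ is a test on windows of $k+1$ states. Hence $k$ past states suffice, by the construction of [6] recalled in Step 2 of the proof of Theorem 2.

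For the lower bound, take the corridor game with $m=k$ and
$$x_0=(0,\sigma),\qquad x_t=(2,0)\ \text{ for }0<t<k,\qquad x_k=(0,\sigma'),$$
and $x_t=0$ elsewhere. Let $r=2(2^k-2)$ bound the $k$-th derivative. The vector $2^k(b*x)_k=(r,\sigma+\sigma')$ has norm at most $r$ exactly when $\sigma'=-\sigma$. For $0<t<k$,
$$2^k\|(b*x)_t\|\le2\Bigl(2^k-1-\binom kt\Bigr)+\binom kt\le r .$$
For $t\le0$ the left side is at most $1$, and the case $t>k$ is symmetric. Thus answering $-\sigma$ wins, while no $(k-1)$-history dependent strategy does. ∎

**Proof of Theorem 1.** By Theorems 2 and 3, the ratio lies in $[1-2\eta,1+4\eta]$ for large $k$ and $N$. Since $\eta$ is arbitrary, the claim follows. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 1.** Suppose that $\|b*x\|_\infty\le N\delta$. After a shift, the first non-zero entry is $x_0$. Bounding the coefficients of the power series $x(z)$ and $b(z)x(z)$ gives
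$$|x(z)|\le\frac{N\min\{1,\delta/|b(z)|\}}{1-|z|}\qquad(|z|<1).$$
Let $\lambda=\eta/4$ and $\chi(\zeta)=(1-\lambda)\zeta/(1-\lambda\zeta)$. For $\zeta=e^{2i\theta}$ with $|\theta|\le\pi/2$, put
$$Q=|1-\lambda\zeta|^2=(1-\lambda)^2+4\lambda\sin^2\theta\le2 .$$
Direct computation gives
$$1-|\chi|^2=\frac{4\lambda\sin^2\theta}Q,\qquad\Bigl|\frac{1+\chi}2\Bigr|^2=\frac{(1-\lambda)^2-(1-2\lambda)\sin^2\theta}Q\ge\frac{\cos^2\theta}{1+8\lambda\theta^2}.$$
Hence $1-|\chi|\ge\lambda\sin^2\theta$ and $|b(\chi)|\ge e^{-4\lambda k\theta^2}\cos^k\theta$.

For $R<1$, the function $x(R\chi(\zeta))$ is analytic on the closed unit disc and equals $x_0$ at zero. We apply Jensen's inequality to it, use $1-|R\chi|\ge1-|\chi|$, and let $R\to1$. The limit is justified because the minimum above lies in $[\delta,1]$. Since $\langle\ln\sin^2\theta\rangle=-\ln4$, we obtain
$$0\le\ln|x_0|\le\ln\frac{4N}\lambda-\frac1\pi\int_{-\beta}^\beta\Bigl(k\ln\frac{\cos\theta}\gamma-4\lambda k\theta^2\Bigr)d\theta\le\ln\frac{4N}\lambda-(1-4\lambda)k\Psi(\beta).$$
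The last step uses (3) and $\Psi(\beta)\ge2\beta^3/(3\pi)$. By (2) and $(1-\eta)(1+\eta)^3\ge1+\eta$, the right side is at most $\ln(16/\eta)-\eta\ln N$. This is negative for large $N$, a contradiction. ∎

**Proof of Lemma 2.** Let $T_n$ denote the Chebyshev polynomial of degree $n$. For real $v$, we have
$$|T_n(v)|\le\cosh(nG(v)),\qquad|T_n'(v)|\le n^2\cosh(nG(v)).$$
These follow from $T_n(\cos u)=\cos nu$ and $T_n(\cosh u)=\cosh nu$, together with $|\sin nu|\le n|\sin u|$ and $\sinh nu\le n\sinh u\cosh nu$ for $u\ge0$.

*Step 1: a polynomial that follows the weight.* Let $n=\lceil\sqrt k\rceil$, $\tau=\pi n/(2k)$, and $J=\lceil\beta/\tau\rceil$. Define
$$P(c)=\prod_{j=0}^{J-1}T_n\bigl(c\cos(j\tau)/\gamma\bigr).$$
Note that $\cos(j\tau)/\gamma>1$ for all these $j$. By (4) and (5), for $|c|\le1$,
$$P(1)\ge\frac{2^{-J}}\delta,\qquad|P(c)|\le e^{nG(1/\gamma)}\frac{\omega(c)}\delta,\qquad|P'(c)|\le\frac{Jn^2}\gamma e^{nG(1/\gamma)}\frac{\omega(c)}\delta .$$

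*Step 2: division with remainder.* Let $\ell=\lceil\eta\beta k\rceil$. Since $n=o(\beta k)$, the degree $D=\ell+nJ$ of $T_\ell P$ is at most $(1+2\eta)2\beta k/\pi$ for large $k$. Write
$$c^k=T_\ell(c)P(c)q(c)+p(c),\qquad\deg p<D .$$
The divisor is even or odd, so by uniqueness the remainder $p$ has the parity of $k$.

The divisor has a positive leading coefficient, and its roots lie in $(-1,1)$, symmetrically about zero. Let $c_i$ range over its positive roots, with multiplicity. Then $c^k/(T_\ell P)$ is a positive multiple of $c^{k-D}\prod_i(1-c_i^2/c^2)^{-1}$. For $c\ge1$, this is a Laurent series with non-negative coefficients, and $q$ is its polynomial part. Consequently, $|q|\le q(1)$ and $|q'|\le kq(1)$ on $[-1,1]$. With $R=\cosh(\ell/k)$, we also obtain
$$q(1)\le q(R)\le\frac{R^k}{T_\ell(R)P(R)}\le\frac{2e^{-\ell^2/(2k)}}{P(1)},$$
using $R^k\le e^{\ell^2/(2k)}$, $T_\ell(R)\ge\frac12e^{\ell^2/k}$, and $P(R)\ge P(1)$.

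Therefore the error $E=c^k-p=T_\ell Pq$ satisfies, on $[-1,1]$,
$$|E|\le\kappa\,\omega,\qquad|E'|=O(k^2)\,\kappa\,\omega,\qquad\text{where}\quad\kappa=2^{J+1}e^{nG(1/\gamma)-\ell^2/(2k)} .$$
Here $\ln\kappa\le O(\beta\sqrt k)-\eta^2k\beta^2/2$. Since $k\beta^2\ge k^{1/3}/4$, we have $k^2\kappa\to0$, uniformly over admissible $\beta$.

*Step 3: the filters.* With $c=\cos\theta$, define
$$h=e^{ik\theta}p(c),\qquad g=\frac{c^kE(c)}{c^{2k}+\delta^2},\qquad\tilde g=e^{ik\theta}\frac{\delta^2E(c)}{c^{2k}+\delta^2}.$$
By parity, these smooth functions are $\pi$-periodic. Their Fourier coefficients are real, because replacing $\theta$ by $-\theta$ conjugates them. They satisfy $b-h=gb+\tilde g$. The function $h$ involves only the powers $z^{(k+j)/2}$ with $|j|<D$, so it is supported on at most $D$ consecutive indices.

The denominator $c^{2k}+\delta^2$ is at least $\omega^2$, and its derivative is $O(k)\omega^2$. The derivative of $c^k$ is $O(k)\omega$. Hence $g$ and $g'$ are $O(k^2\kappa)$, while $\tilde g$ and $\tilde g'$ are $O(k^2\kappa\delta)$. The claim follows from (1). ∎

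**Proof of Theorem 2.** *Step 1: tests.* For each order $j\le k$ with $r_j<\infty$, we construct a test on windows of at most $m+1$ states with two properties:

- (a) A play that always satisfies $\|\partial^j\|\le r_j$ always passes the test.
- (b) A play that always passes the test always satisfies $\|\partial^j\|\le(1+\varepsilon)r_j$.

Let $k_0$ be the threshold on the order in Lemma 2. If $j<k_0$ or $\alpha(j,N)>\pi/(2+4\eta)$, then $j\le\max\{k_0,(1+2\eta)\mu(j,N)\}$. Since $\mu(j,N)\le\mu(k,N)$ and $k$ is large, we get $j\le m$. In this case, the test is the bound itself.

Otherwise, $\beta=(1+\eta)\alpha(j,N)$ is admissible for order $j$. We define $b$ and $\delta$ for this order and put $\rho=2^{-j}r_j$.

If $\rho\le N\delta$, we apply Lemma 1 to each coordinate. It shows that a play satisfies the bound exactly when all its positions are zero, and we use this as the test.

If $\rho>N\delta$, we take $h$ from Lemma 2. The sequence $x$ of any play has $\|x\|_\infty\le N$, so
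$$\|b*x-h*x\|_\infty\le\varepsilon'\|b*x\|_\infty+\varepsilon'\rho .$$
We test $\|(h*x)_t\|\le(1+2\varepsilon')\rho$. Property (a) is immediate. For (b), note that $\|b*x\|_\infty$ is finite. A play that always passes the test therefore satisfies
$$\|b*x\|_\infty\le\frac{1+3\varepsilon'}{1-\varepsilon'}\,\rho=(1+\varepsilon)\rho .$$
Since the test is imposed at all times, we may shift the support of $h$ to start at zero. The tested quantity becomes $\|\sum_i(-1)^ih_i\,\mathrm{pos}(s_{t-i})\|$. It vanishes for $t\le1$, and it depends on at most the last $(1+2\eta)(1+\eta)\mu(j,N)\le m+1$ states.

*Step 2: the shield.* We add the test that the newest state lies in $\mathcal S_0$, and we pad short histories with $s_{\rm init}$. For $\mathcal W\subseteq\mathcal S^m$, call an action *safe* at a window if, for every successor, the extended window passes all tests and its last $m$ states lie in $\mathcal W$. Take the largest $\mathcal W$ in which every window has a safe action, and let $\xi$ permit exactly the safe actions.

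Let $\xi'$ be winning for $\varphi$. Every history consistent with $\xi'$ extends to a play that satisfies $\varphi$, so by (a) it passes all tests. Thus, with respect to the set of final windows of these histories, every action that $\xi'$ permits is safe. By maximality, this set lies in $\mathcal W$, and $\xi$ subsumes $\xi'$.

In particular, the initial window lies in $\mathcal W$, and $s_{\rm init}\in\mathcal S_0$. Hence $\xi$ always permits an action, and its plays pass all tests. By (b), it is winning for $\varphi^\varepsilon$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** *Construction.* For $0<a<1$ and $c\in\mathbb C\setminus[-a,a]$, let $I_a(c)$ be the solution of $I+1/I=2c/a$ with $|I|<1$. The function $I_a$ is analytic and odd. It is $O(1/|c|)$ at infinity and positive for $c>a$. It extends continuously to the real line from either half-plane, with $|I_a(c)|=e^{-G(c/a)}$ there.

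Let $\tau=\pi/(2k)$ and $a_j=\gamma/\cos(j\tau)$ for $0\le j<m$. Since $m\tau\le(1-\eta)\beta$, we have $a_0<\dots<a_{m-1}<1$. Define
$$f(\zeta)=\prod_{j=0}^{m-1}I_{a_j}\Bigl(\frac{\zeta+\zeta^{-1}}2\Bigr),\qquad f(0)=0 .$$
This function is analytic in the unit disc, continuous on its closure, and bounded by $1$. It has real Taylor coefficients, a zero of order $m$ at the origin, and the parity of $m$. Thus $f(\zeta)=\zeta^my(\zeta^2)$ for a real square-summable sequence $y$, supported on $t\ge0$, with $\|y\|_\infty\le1$.

Let $\zeta=e^{i\theta}$ and $c=\cos\theta$, where $|\theta|\le\pi/2$. Then $y^+(z)=\zeta^mf(\zeta)$ and $y^-(z)=\zeta^m\overline{f(\zeta)}$. Hence
$$b\,(y^+-y^-)=2i\,z^{(k+m)/2}c^k\operatorname{Im}f,\qquad b\,(y^++y^-)=2\,z^{(k+m)/2}c^k\operatorname{Re}f.\tag{6}$$

*Opposite signs.* We have $|f|=\exp(-\sum_{j<m}\Gamma_c(j\tau))$. If $c\le a_{m-1}$, then $\Gamma_c$ vanishes beyond $(m-1)\tau$, so (4) and (5) with $n=1$ give $c^k|f|\le\delta$. If $c>a_{m-1}$, then $f$ is real and positive. The first function in (6) is therefore bounded by $2\delta$, and so are its coefficients.

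*Equal signs.* Let $|\theta|\le\eta\beta/4$ and $0\le\psi\le(1-\eta/2)\beta$. Then
$$\cos\theta\cos\psi\ge\cos(|\theta|+\psi)\ge\cos\bigl((1-\tfrac\eta4)\beta\bigr)\ge\gamma e^{\eta\beta^2/8},$$
where the last step integrates $\tan u\ge\beta/2$ over $[(1-\eta/4)\beta,\beta]$. In particular, $c>a_{m-1}$. Since $G(v)\ge\sqrt{2\ln v}$ for $v\ge1$, we also get $\Gamma_c(\psi)\ge\sqrt\eta\,\beta/2$.

The upper integral in (5) omits the interval $[(1-\eta)\beta,(1-\eta/2)\beta]$. Comparing it with (4) gives
$$c^kf\ge\delta\exp\Bigl(\frac{\eta^{3/2}k\beta^2}{2\pi}-G(1/\gamma)\Bigr)\qquad\text{for }|\theta|\le\eta\beta/4 .$$
For all other $\theta$, we have $c^k\operatorname{Re}f\ge-\delta$. By (6), the entry of $b*(y^++y^-)$ at the integer $(k+m)/2$ is
$$2\langle c^k\operatorname{Re}f\rangle\ge\frac{\eta\beta}\pi\,\delta\exp\Bigl(\frac{\eta^{3/2}k\beta^2}{2\pi}-O(1)\Bigr)-2\delta .$$
Since $\beta\ge k^{-1/3}/2$, this exceeds $k^2\delta$ for large $k$. ∎

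**Proof of Lemma 4.** The angle $\beta$ is admissible. Put $\Phi=k\Psi(\beta)$. Then $\Phi=O(k)$, and $e^\Phi\le N^{1-\eta}$ by (2).

*Step 1: a feedback filter.* The function $F=\ln(\omega(\cos\theta)/\delta)$ is even, non-negative, and Lipschitz. By (3), its mean is $\Phi$. Write $F=\sum_nF_nz^n$, so that $F_n=F_{-n}$ is real and $|F_n|\le\Phi$. Define
$$U=2\sum_{n\ge1}F_nz^n,\qquad H=(1-z)^2e^{-U}.$$
Then $U$ has absolutely summable coefficients and a square-integrable derivative. Hence $H$ is a real filter, supported on $t\ge0$, with $H_0=1$. Since $\operatorname{Re}U=F-\Phi$, we have $|e^{-U}|=e^\Phi\delta/\omega$.

For $n\ge2$, the coefficients of $z^n$ in $(1-z)^2U'$ and in $2(1-z)^2F'$ coincide. The only other coefficient of $(1-z)^2U'$ that can be non-zero is $4iF_1$, at $n=1$. Almost everywhere,
$$|(1-z)^2F'|\le4k\beta^2\tan\beta=O(\Phi).$$
By Parseval's identity, $\langle|(1-z)^2U'|^2\rangle^{1/2}=O(\Phi)$. Furthermore,
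$$|H|\le4e^\Phi\frac\delta\omega,\qquad|H'|\le\bigl(8+|(1-z)^2U'|\bigr)e^\Phi\frac\delta\omega,\qquad|b|\le\omega,\qquad|b'|\le\frac{k\omega}\gamma .$$
Now (1) gives $\|H\|_1=O((1+\Phi)e^\Phi)$ and $\|b*H\|_1=O(ke^\Phi\delta)$. For large $N$, it follows that
$$3\|H\|_1\le N/2,\qquad3\|b*H\|_1\le kN\delta .$$
For a real sequence $x$, define the seminorms
$$[x]_t=\max\Bigl\{\frac{|x_t|}{\|H\|_1},\frac{|(b*x)_t|}{\|b*H\|_1}\Bigr\},\qquad[x]=\sup_t\,[x]_t .$$
The value $[x]_t$ depends only on the window $x_{t-k},\dots,x_t$. It suffices to find $u$ with $[u-a]\le3$.

*Step 2: greedy rounding.* Choose a positive integer $K\ge[a]$, and set $q^0=0$. Let $1\le j\le K$. Since $H_0=1$, we can choose $\nu_0,\nu_1,\dots\in[-\frac12,\frac12]$ successively so that $q^j=\frac jKa+H*\nu$ is integer-valued, where $\nu_t=0$ for $t<0$. Thus every $q^j$ is supported on $t\ge0$ and satisfies
$$\bigl[q^j-\tfrac jKa\bigr]\le\tfrac12.\tag{7}$$

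*Step 3: periodic tails.* The sequences $q^j$ are bounded and integer-valued. Hence there are positive times $t_0<t_1$, with $t_0-k$ beyond the support of $a$, such that for every $j$ the last $k$ entries of $q^j$ at times $t_0$ and $t_1$ agree. Let $p=t_1-t_0$, and successively redefine $q^j_t=q^j_{t-p}$ for $t>t_1$. Then $q^j_{t+p}=q^j_t$ for all $t>t_0-k$.

Every new window of $k+1$ entries equals an old window ending in $(t_0,t_1]$, and $a$ vanishes on both. Therefore (7) still holds. It follows that the differences $v^j=q^j-q^{j-1}$ satisfy $[v^j]\le2$.

*Step 4: returning to rest.* We remove the tail of $q^K$ in $K$ widely spaced steps. Let $L>t_0$ be a multiple of $p$, and define
$$u_t=q^K_t-\sum_{i=1}^Kv^{K+1-i}_{t-iL}.$$
For $t<L$, the window of $u$ ending at $t$ is that of $q^K$, so $[u-a]_t\le\frac12$.

For $t\ge L$, let $i=\min\{K,\lfloor t/L\rfloor\}$ and consider $t'\in[t-k,t]$. The summands with index above $i$ vanish at $t'$. The summands with index below $i$ are evaluated at times at least $L-k>t_0-k$, so by periodicity their shifts can be dropped. They telescope, which leaves
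$$u_{t'}=q^{K+1-i}_{t'}-v^{K+1-i}_{t'-iL}.$$
As $a$ vanishes on this window, $[u-a]_t\le\frac12+2<3$.

Finally, for $t\ge(K+1)L$, all shifts can be dropped, and $u_t=q^0_t=0$. Hence $u$ has finite support. ∎

**Proof of Theorem 3.** Let $\beta=(1-\eta)\alpha$, and let $m$ be the largest integer allowed in Lemma 3. For large $k$, we have $m\ge(1-\eta)^2\mu-2\ge(1-2\eta)\mu$.

*Integer manoeuvres.* Take $y$ from Lemma 3. Obtain $a$ by truncating $\frac N2y$ at an index beyond which $|y_t|\le\delta$, and round $a$ to $u$ by Lemma 4. Since $\|b\|_1=1$,
$$\|u\|_\infty\le N,\qquad\|b*(u-\tfrac N2y)\|_\infty\le kN\delta+\tfrac12N\delta\le2kN\delta .$$
As $b_i=b_{k-i}$, the second bound also holds for the mirrored sequences. Put $\rho=5kN\delta$. For large $k$, Lemma 3 gives
$$\|b*(u^+-u^-)\|_\infty\le N\delta+4kN\delta\le\rho,$$
$$\|b*(u^++u^-)\|_\infty\ge(\tfrac12k^2-4k)N\delta>(1+\varepsilon)\rho .$$
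Let $r=2^k\rho$ and $x^{\sigma,\sigma'}=\sigma u^-+\sigma'u^+$. The supports of $u^-$ and $u^+$ are disjoint, so these sequences are bounded by $N$. The corresponding play satisfies $\varphi$ if $\sigma'=-\sigma$, and it violates $\varphi^\varepsilon$ if $\sigma'=\sigma$.

*Part 1.* In the corridor game of these four sequences, answering $-\sigma$ is winning for $\varphi$. As shown at the start of this appendix, no $(m-1)$-history dependent strategy is winning for $\varphi^\varepsilon$.

*Part 2.* Start all four plays at a common time before their supports. The game is deterministic, so each of $x^{+,-}$ and $x^{-,+}$ is the play of a winning strategy for $\varphi$. Let $\xi$ be an $(m-1)$-history dependent strategy that allows both.

The play $x^{+,+}$ agrees with $x^{+,-}$ for $t<m$, and with $x^{-,+}$ for $t>0$. Hence each of its moves, together with the preceding $m-1$ states, occurs at the same time in one of the two allowed plays. It follows that $\xi$ allows $x^{+,+}$, so $\xi$ is not winning for $\varphi^\varepsilon$. ∎
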